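\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\Npas}{N^{\mathrm{pas}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}[section]

\title{Best-of-K Bandits at Constant Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Best-of-K bandit game, a player repeatedly chooses $k$ of $n$ Bernoulli arms with an arbitrary joint distribution, and sees only the largest of their rewards. Simchowitz, Jamieson and Recht showed that exhaustive search can be unavoidable when gaps are exponentially small in $k$, and asked what happens at moderate gaps. We answer this for slates, where the player fills $k$ slots with $q$ candidates each. For $1/k\le\eps\le1/3$, the logarithm of the number of queries needed to find an $\eps$-optimal slate is $\min\{\sqrt{k/\eps},\,q/\eps\}$, up to logarithmic factors. Dependence is therefore superpolynomially expensive even at constant accuracy. In fact, polynomially many queries cannot beat the ratio $1/2$ of local search, even with noiseless feedback and unlimited computation. Our upper bound uses uniform sampling, and also holds in the original game, where all $k$-subsets are allowed. For $n\ge k^2$ we show that its exponent is optimal there among nonadaptive algorithms.
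\end{abstract}

\section{Introduction}

This paper studies how many queries are needed to find $k$ arms that nearly maximize $\E[\max_{i\in S}X_i]$, when $X\in\{0,1\}^n$ has an unknown joint distribution and a query $S$ reveals only $\max_{i\in S}X_i$. The problem was introduced as Best-of-K bandits by Simchowitz, Jamieson and Recht \cite{SJR}. They hid one dependent $k$-tuple among independent ones, and so forced the learner to examine essentially every action.

Their hidden tuple is better than the others by at most $2^{-k}$, and they proved that constructions of their type can only produce exponentially small gaps. They asked whether low order statistics might replace combinatorial search when the gaps are moderate. One could hope that polynomially many queries suffice at every fixed accuracy, so that approximation barriers such as $1-1/e$ would be purely computational. One could also fear that a better construction makes exhaustive search necessary at every accuracy.

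For slates, neither is true. At fixed accuracy and with many candidates per slot, the answer is $n^{\Theta(\sqrt k)}$. As $\eps$ decreases, the exponent grows roughly like $\sqrt{k/\eps}$, and exhaustive search takes over at $\eps=1/k$.

\subsection{Motivation}

Often the $k$ items are not interchangeable. An advertiser runs one of $q$ messages on each of $k$ channels, and learns only whether the customer made a purchase. A web page has $k$ panels, each filled from its own inventory, and the site learns only whether the visitor stayed. Preferences across channels or panels can be strongly dependent. An experiment must also be a complete page or campaign, so the effect of a few items cannot be measured in isolation. We call such an action a \emph{slate}. It is the action of the multitask bandit problem \cite{CBL}, here with the maximum in place of the sum.

\begin{figure}[t]
\centering
\fbox{\parbox{0.92\textwidth}{
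\textbf{Best-of-$k$ game with action set $\calS$}\\[3pt]
For $t=1,\dots,N$:\\
\hspace*{1.5em} the player chooses $S_t\in\calS$, and nature draws a fresh $X^{(t)}\sim\nu$;\\
\hspace*{1.5em} the player sees $Y_t=\max_{i\in S_t}X^{(t)}_i$.\\
The player returns $\widehat S\in\calS$.}}
\caption{The game with bandit feedback.}\label{fig:game}
\end{figure}

\subsection{Problem Description}

Let $\nu$ be any distribution on $\{0,1\}^n$. We say that arm $i$ is \emph{on} if $X_i=1$. We consider the game of Figure~\ref{fig:game} with two action sets.
\begin{itemize}
\item \textbf{Slates.} The arms are split into $k$ slots of $q\ge2$ arms, and an action contains exactly one arm from each slot.
\item \textbf{Subsets.} As in \cite{SJR}, $\calS=\binom{[n]}k$. We assume $n\ge2k$.
\end{itemize}
In both games we write $q=n/k$. The \emph{reward} of $S$ is $F_\nu(S)=\E[\max_{i\in S}X_i]$, and its \emph{miss probability} is $M_\nu(S)=1-F_\nu(S)$. We put $F^*_\nu=\max_{S\in\calS}F_\nu(S)$. Logarithms are natural.

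\begin{defn}[Sample Complexity]
$N(\eps)$ is the least $N$ for which some randomized algorithm with $N$ queries achieves $F_\nu(\widehat S)\ge F_\nu^*-\eps$ with probability at least $2/3$, for every $\nu$. $\Npas(\eps)$ is the same quantity for \emph{passive} algorithms, which choose all queries before seeing any feedback.
\end{defn}

This is the natural way to ask about moderate gaps. Some arm of an optimal action is its only on arm with probability at most $1/k$. Replacing that arm shows that the second best action is always within $1/k$ of the best.

\subsection{Related Work}

The functions $F_\nu$ are the normalized coverage functions. Beating the ratio $1-1/e$ for them is NP-hard \cite{Feige}, and most work on dependent arms competes with that ratio. It can be reached with bandit feedback when smaller sets may be played \cite{Pasteris}, and for slates when slots may be left empty \cite{SGK}. For independent arms with semi-bandit feedback, near-optimal regret against the true optimum is known \cite{HG}.

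For general monotone submodular functions, beating $1-1/e$ takes exponentially many value queries \cite{NW}. Closest to our model, Feige and Tennenholtz \cite{FT} require every query to have size exactly $k$. They show that the best ratio with polynomially many queries is then $1/2$ for submodular functions, and strictly more than $1/2$ for coverage functions. Lower bounds for submodular functions thus need not carry over to Best-of-K. Exponential lower bounds for coverage are known when the oracle makes adversarial errors \cite{HS}. We know of no earlier superpolynomial lower bound for coverage at a fixed accuracy, against adaptive queries with exact or unbiased answers.

Balkanski, Rubinstein and Singer \cite{BRS} prove that polynomially many \emph{passive} samples do not suffice to maximize coverage. They make two coverage functions agree on small sets by taking a signed combination of the functions $(1-p)^{|S|}$, and we borrow this device. We place the parameters $p$ at squares, as in \v{S}palek's dual polynomial for OR \cite{Spalek}.

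The exponent $\sqrt k$ is familiar from approximate inclusion-exclusion \cite{LN}. That method gives $n^{O(\sqrt k)}$ queries at fixed accuracy when unions of few arms can be observed, which is not possible in either of our games. We use analytic continuation instead, in the spirit of work on population recovery \cite{MS,PSW,DOS}.

\subsection{Our Contributions}

\begin{itemize}
\item We prove a lower bound for adaptive algorithms on slates, for all $k$ and $q$ and all $\eps\le 1/3$ (Theorem~\ref{thm:lower}). We also show that $1/2$ is the best ratio achievable with polynomially many queries (Theorem~\ref{thm:half}). The main idea is that on slates, a \emph{signed} combination of outcomes can be imitated by a probability distribution, at a cost given by the widths of the outcomes.
\item We give a passive algorithm for arbitrary $\nu$ whose exponent matches this lower bound up to logarithmic factors (Theorem~\ref{thm:upper}). It applies to the subset game too, so exhaustive search is never needed there once $\eps\gg\log(k)/k$ and $n\ge k^2$.
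\item For $n\ge k^2$ and small $\eps\ge\log(k)/k$, we determine $\log\Npas(\eps)$ up to a constant factor in both games (Theorem~\ref{thm:passive}).
\end{itemize}
We do not determine the \emph{adaptive} complexity of the subset game. Our adaptive lower bounds use both bandit feedback and the requirement that every slot be filled.

\section{Lower Bound for Slates}

Consider $k=2$, a hidden slate, and two equally likely types of user. The first type likes only the hidden arm of slot~1. The second likes every \emph{other} arm of slot~1, and the hidden arm of slot~2. The hidden slate pleases both types, and every other slate pleases exactly one. So the gap is $1/2$, and the learner must search among all $q^2$ slates.

The same idea on $d$ slots needs $d$ types and gives a gap of only $1/d$. Instead, we average the example over all pairs of slots. A slate with $j$ hidden arms then has reward $\frac12+\frac12\binom j2/\binom k2$. This leaks information as soon as $j\ge2$, but the leak is faint. We cancel it exactly for all $j\le d$, using additional types of total probability $O(d^2/k)$. So the gap survives until $d$ is of order $\sqrt k$.

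To state the general result, define
\[
D(\eps):=\min\Big\{\sqrt{k/\eps},\ q/\eps\Big\}.
\]

\begin{thm}[Slates]\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold in the slate game.
\begin{enumerate}
\item[(i)] If $1/k\le\eps\le1/3$, then $N(\eps)\ge\frac13\,2^{cD(\eps)}$.
\item[(ii)] If in addition $q\ge k$, then $N(\eps)\ge\frac13\,n^{c\sqrt{k/\eps}}$.
\item[(iii)] If $\eps<1/k$, then $N(\eps)\ge\frac23q^k-1$.
\end{enumerate}
\end{thm}

\begin{thm}[Ratio One Half]\label{thm:half}
Let $0<\gamma<1/2$, $k\ge25/\gamma$ and $q\ge14\sqrt{k/\gamma}$. Suppose that, for every $\nu$, an algorithm returns a slate with $F_\nu(\widehat S)\ge(\frac12+\gamma)F^*_\nu$ with probability at least $2/3$. Then its number of queries is at least
\[
\frac23\Big(\frac q{14}\sqrt{\frac\gamma k}\Big)^{\sqrt{\gamma k}/5}-1 .
\]
The same bound holds for $N(\frac12-\gamma)$.
\end{thm}

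Both theorems are proved in Appendix~\ref{app:lower}.

\begin{rem}
Both theorems remain true if a query returns the exact value $F_\nu(S)$. They also give hard instances for spanning trees, paths and matchings. Indeed, slates are the spanning trees, and the end-to-end paths, of a chain of $k$ bundles of parallel edges. They are also the maximum matchings of $k$ disjoint stars.
\end{rem}

\subsection{Comparison with Known Upper Bounds}

Local search matches the ratio in Theorem~\ref{thm:half} \cite{FNW}. To see this, let $S^*$ be optimal, and let $S^{(l)}$ be $S$ with slot $l$ copied from $S^*$. An outcome missed by $S$ and hit by $S^*$ is hit by some $S^{(l)}$. An outcome hit by $S$ is missed by at most one $S^{(l)}$. Hence
\[
\sum_{l=1}^k\big(F_\nu(S^{(l)})-F_\nu(S)\big)\ge F_\nu^*-2F_\nu(S).
\]
With $\mathrm{poly}(n/\gamma)$ queries one finds a slate that no single replacement improves by more than $\gamma/k$, and its reward is at least $(F_\nu^*-\gamma)/2$.

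So on slates, coverage functions have the same threshold as general monotone submodular functions. This is in contrast with subsets, where coverage is strictly easier \cite{FT}.

\subsection{Can a Needle Have a Constant Gap?}

It can, on a smaller action set. Let $q\ge k\ge25/\gamma$ with $q$ a prime power, and let $d=\lfloor\sqrt{\gamma k}/5\rfloor$. Allow only the $q^{d+1}$ slates of the Reed--Solomon code of degree $d$. Any two of them share at most $d$ arms. By Proposition~\ref{prop:flat}, any one of them can be made better than all the others by $\frac12-\gamma$, while all the others have one common reward. This is a needle in a haystack in the sense of \cite{SJR}, with superpolynomially many actions and a gap close to $1/2$.

\section{Best of K with Arbitrary Dependence}

\subsection{Results}

\begin{thm}[Upper Bound]\label{thm:upper}
There is an absolute constant $C$ such that, in both games and for all $0<\eps\le1/3$,
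\[
N(\eps)\le\Npas(\eps)\le n^{C\min\{\sqrt{k\Lambda},\ q\Lambda\}},
\qquad\text{where }\Lambda=\frac1\eps\log\frac1\eps .
\]
\end{thm}

Together with Theorem~\ref{thm:lower}, this gives our main conclusion.

\begin{cor}[Complexity of Slates]
For $1/k\le\eps\le1/3$, the slate game satisfies
\[
\tfrac13\,2^{cD(\eps)}\le N(\eps)\le n^{CD(\eps)\log(1/\eps)} .
\]
For fixed $\eps\le 1/3$ and $q\ge k\to\infty$, it satisfies $N(\eps)=n^{\Theta(\sqrt k)}$.
\end{cor}

\begin{rem}
We always have $D(\eps)\le n^{1/3}\eps^{-2/3}$, with equality when $k=n^{2/3}\eps^{-1/3}$. At fixed accuracy, $\exp(O(n^{1/3}\log n))$ queries therefore suffice in both games, whatever $k$ is. For slates the power $1/3$ is optimal. When $k=\Omega(n)$, polynomially many queries suffice at every fixed accuracy.
\end{rem}

\subsection{Algorithm}

The algorithm uses a random perturbation of an action $S=\{s_1,\dots,s_k\}$. First assign each $s_l$ a \emph{partner} $s'_l$. For slates, the partners are independent, and $s_l'$ is uniform among the other arms of slot $l$. For subsets, $(s_1',\dots,s_k')$ is a uniform sequence of distinct arms outside $S$. Then keep each $s_l$ independently with probability $\theta$, and otherwise replace it by $s_l'$. Call the resulting action $S^\theta$.

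\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1: FitAndPerturb$(N,u)$}
\begin{enumerate}
\item Query $N$ independent uniform actions $S_1,\dots,S_N$.
\item Choose a distribution $\hat\nu$ on $\{0,1\}^n$ that minimizes $\sum_t(Y_t-F_{\hat\nu}(S_t))^2$.
\item Choose an action $V$ that maximizes $F_{\hat\nu}$.
\item Return $\widehat S=V^{1-u}$.
\end{enumerate}}}
\end{center}

The last step matters. If $X$ is on exactly outside $V$, then $V$ has reward $0$ and every other action has reward $1$, and uniform sampling will not notice. So the fit need not be accurate at every action. It is accurate at every \emph{perturbed} action, by the following proposition. Here $\|\cdot\|_1$ refers to the uniform distribution on $\calS$.

\begin{prop}[Stability]\label{prop:stable}
There is an absolute constant $C_0$ with the following property. Let $0<u\le1/4$, $\lambda=u^{-1}\log(1/u)$ and $B=\min\{\sqrt{k\lambda},q\lambda\}$. If $\|F_\nu-F_{\hat\nu}\|_1\le n^{-C_0B}$, then every action $S$ satisfies
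\[
\big|\E F_\nu(S^{1-u})-\E F_{\hat\nu}(S^{1-u})\big|\le2u .
\]
\end{prop}

The proposition and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:upper}. The guarantee concerns queries only, and steps 2 and 3 are not computationally efficient.

\section{Lower Bound for Passive Sampling}

The exponent of Algorithm~1, including its factor $\sqrt{\log(1/\eps)}$, cannot be improved by any passive design.

\begin{thm}[Passive]\label{thm:passive}
Let $k\ge2$, $n\ge k^2$ and $\log(k)/k\le\eps\le1/500$. In both games, $\Npas(\eps)\ge\frac13n^{\sqrt{k\Lambda}/280}$. Consequently
\[
\Npas(\eps)=n^{\Theta\left(\sqrt{(k/\eps)\log(1/\eps)}\right)} .
\]
\end{thm}

The proof is in Appendix~\ref{app:passive}. For slates in this range, Theorem~\ref{thm:lower} shows that adaptivity can save at most a factor $O(\sqrt{\log(1/\eps)})$ in the exponent. For subsets it may save much more. Whether polynomially many adaptive queries suffice there at every fixed accuracy remains open.

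\appendix

\section{Slate Lower Bound Proof}\label{app:lower}

Fix $m\le k$ and a hidden slate $H$. For a slate $S$ and $l\le m$, let $z_l=1$ if $S$ agrees with $H$ in slot $l$, and $z_l=0$ otherwise. Let $j=z_1+\dots+z_m$. We regard functions of $j$ as functions of $z\in\{0,1\}^m$.

\medskip\noindent\textbf{Step 1: Realizing signed combinations.}
A \emph{term} is a function $T=\prod_{l\in I}z_l\prod_{l\in J}(1-z_l)$, with $I,J\subseteq[m]$ disjoint. Its \emph{width} is $w(T)=|I|+|J|$, and it is \emph{negative} if $I=\emptyset$. Define the seminorm
\[
\|\psi\|:=\min\Big\{\sum_T|\sigma_T|\,w(T)\ :\ \psi=\sum_T\sigma_TT\Big\}.
\]
Constants have seminorm zero, and $|\psi(z)-\psi(z')|\le\|\psi\|$ for all $z,z'$.

\begin{lem}\label{lem:realize}
If $\|\psi\|\le1$, there is a number $f_0$ such that, for every $H$, some distribution $\nu_H$ satisfies $F_{\nu_H}(S)=f_0+\psi(z)$ for all slates $S$.
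\end{lem}

\begin{proof}
For a term $T$, let $x_T\in\{0,1\}^n$ be on exactly at the non-hidden arms of the slots in $I$ and at the hidden arms of the slots in $J$. Since every slot is filled, $\max_{i\in S}(x_T)_i=1-T(z)$.

Take an optimal representation of $\psi$, and treat each term of width $w\ge1$ as follows.
\begin{itemize}
\item If $\sigma_T<0$, put mass $|\sigma_T|$ on $x_T$. This contributes $|\sigma_T|+\sigma_TT$ to the reward.
\item If $\sigma_T>0$, write $T=y_1\cdots y_w$, where each $y_i$ is some $z_l$ or $1-z_l$. The terms $T_i=y_1\cdots y_{i-1}(1-y_i)$ sum to $1-T$. Put mass $\sigma_T$ on each $x_{T_i}$. This contributes $\sigma_T(w-1)+\sigma_TT$ to the reward.
\end{itemize}
The total mass used is at most $\|\psi\|\le1$. Put the remaining mass on the zero vector. The reward is then $\psi$ plus a constant that does not depend on $H$.
\end{proof}

\noindent\textbf{Step 2: Interpolation.}
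For $p\in[0,1]$, the function $(1-p)^j$ is the average of a random negative term that includes each slot with probability $p$. Its seminorm is therefore at most $pm$. Also $\|j\|\le m$. Hence
\[
G_p(j):=(1-p)^j-1+pj\qquad\text{satisfies}\qquad\|G_p\|\le2pm .
\]
Write $G_p(j)=p^2g_j(p)$, where $g_j(p)=\sum_{a\ge2}\binom ja(-p)^{a-2}$.

Fix an integer $d\ge1$ and a real $h\ge0$, and put $t=d\sqrt h$. For $j\le d$ the polynomial $g_j$ has degree less than $d$. Lagrange interpolation at the nodes $p_i=i^2/d^2$, $1\le i\le d$, shows that
\begin{equation}\label{eq:R}
R_h(j):=\sum_{i=1}^d\ell_i\,\frac{G_{p_i}(j)}{p_i^2}
\quad\text{equals } g_j(-h)\text{ for all } j\le d,
\qquad\text{where }\ \ell_i=\prod_{a\in[d]\setminus\{i\}}\frac{a^2+t^2}{a^2-i^2}.
\end{equation}
We have
\[
\prod_{a\in[d]\setminus\{i\}}\frac{a^2}{|a^2-i^2|}=\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le2,
\qquad
\prod_{a\ge1}\Big(1+\frac{t^2}{a^2}\Big)=\frac{\sinh\pi t}{\pi t}\le e^{\pi t},
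\]
where the last quotient is read as $1$ at $t=0$. Therefore
\begin{equation}\label{eq:ell}
|\ell_i|\le2e^{\pi t}.
\end{equation}
The next lemma is used again in Appendix~\ref{app:passive}.

\begin{lem}\label{lem:correct}
Let $100\le L\le m$ and $1\le d\le\sqrt{mL}/10$. Put $h=L/m$ and $A(j)=(1+h)^{j-m}$. There is a combination $W=\sum_T\sigma_TT$ of negative terms, the empty term included, such that
\[
W=A\ \text{ whenever } j\le d,\qquad\text{and}\qquad\sum_T|\sigma_T|\,(1+w(T))\le e^{-L/10}.
\]
\end{lem}

\begin{proof}
Let $W=(1+h)^{-m}(1+hj+h^2R_h)$. Since $(1+h)^j=1+hj+h^2g_j(-h)$, equation \eqref{eq:R} gives $W=A$ for $j\le d$.

Call $\sum_T|\sigma_T|(1+w(T))$ the cost of a combination of negative terms. The function $1$ has cost $1$, the function $j=m-\sum_l(1-z_l)$ has cost $3m$, and $(1-p)^j$ has cost $1+pm$. So $G_p$ has cost at most $2+4pm$.

Since $h\le1$, we have $(1+h)^{-m}\le2^{-L}$. Moreover $h/p_i=t^2/i^2$ and $t\le L/10$. By \eqref{eq:ell}, the cost of $W$ is at most
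\[
2^{-L}\Big(1+3L+2e^{\pi t}\sum_{i\ge1}\Big(\frac{2t^4}{i^4}+\frac{4Lt^2}{i^2}\Big)\Big)
\le2^{-L}L^4e^{\pi L/10}\le e^{-L/10},
\]
where both inequalities use $L\ge100$.
\end{proof}

\noindent\textbf{Step 3: Construction of the instances.}

\begin{prop}\label{prop:flat}
Let $1\le d<m\le k$. There are a number $f_0$ and distributions $\nu_H$, one for each slate $H$, such that $F_{\nu_H}(S)=f_0$ whenever $j\le d$, and $F_{\nu_H}(H)\ge f_0+\Delta$, where
\[
\Delta=\max\Big\{\frac12-\frac{21d^2}m,\ \ \frac1{200}\min\Big\{1,\frac m{d^2}\Big\}\Big\}.
\]
\end{prop}

\begin{proof}
By Lemma~\ref{lem:realize}, it suffices to find $\psi$ with $\|\psi\|\le1$ that vanishes for $j\le d$ and is at least $\Delta$ at $j=m$. We treat the two expressions in the maximum separately.

\emph{First expression.} Take $h=0$, so that $R_0(j)=\binom j2$ for $j\le d$. By \eqref{eq:ell},
\[
\|R_0\|\le\sum_{i=1}^d\frac{4m}{p_i}\le7md^2\le\rho\binom m2,\qquad\text{where }\rho:=\frac{28d^2}m .
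\]
Since $R_0(0)=0$, we also have $|R_0(m)|\le\rho\binom m2$. The function $\binom j2$ is a sum of $\binom m2$ terms of width two. Hence
\[
\psi=\frac{\binom j2-R_0}{(2+\rho)\binom m2}
\]
has seminorm at most $1$ and vanishes for $j\le d$. Its value at $j=m$ is at least $\frac{1-\rho}{2+\rho}\ge\frac12-\frac{3\rho}4=\frac12-\frac{21d^2}{m}$.

\emph{Second expression.} Let $L=100\max\{1,d^2/m\}$, so that the target value is $1/(2L)$. If $L>m$, take $\psi=z_1\cdots z_m/m$.

Otherwise take $A$ and $W$ from Lemma~\ref{lem:correct}. The function $A$ is the average of $\prod_{l\in I}z_l$, where $I$ contains each slot with probability $h/(1+h)$. So $\|A\|\le L$. Both $\|W\|$ and $\max|W|$ are at most $1/100$, and $A(m)=1$. Thus $\psi=(A-W)/(L+1)$ has the required properties.
\end{proof}

\noindent\textbf{Step 4: Hiding the slate.}
Suppose that distributions $\nu_H$ give the reward $f_0$ to every slate with $j\le d$. Draw $H$ uniformly. A fixed slate has $j>d$ with probability
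\begin{equation}\label{eq:beta}
\beta\le\binom m{d+1}q^{-(d+1)}\le\Big(\frac{em}{(d+1)q}\Big)^{d+1}.
\end{equation}

Generate the feedback as $Y_t=\mathbf 1\{U_t\le F_{\nu_H}(S_t)\}$, with independent uniform $U_t\in[0,1]$. Compare this with a reference run that uses the same internal randomness and the feedback $\mathbf 1\{U_t\le f_0\}$. The $N$ queries and the output of the reference run are independent of $H$. With probability at least $1-(N+1)\beta$, they all have $j\le d$. In that case the two runs coincide, and the output has reward $f_0$.

So an algorithm that, for every $H$, obtains a reward above $f_0$ with probability at least $2/3$ must have
\begin{equation}\label{eq:hide}
N+1\ge\frac2{3\beta}.
\end{equation}
For exact feedback, the same argument applies with the reference answer $f_0$.

\medskip\noindent\textbf{Step 5: Choice of parameters.}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
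Take $m=k$ and $d=\lfloor\sqrt{\gamma k}/5\rfloor\ge1$ in Proposition~\ref{prop:flat}. Then $\Delta>\frac12-\gamma$. Since $f_0+\Delta\le F^*_{\nu_H}\le1$, we get $f_0/F^*_{\nu_H}\le1-\Delta<\frac12+\gamma$. So a reward of $f_0$ meets neither the multiplicative nor the additive goal. The bound follows from \eqref{eq:beta} and \eqref{eq:hide}, because $d+1\ge\sqrt{\gamma k}/5$ and $5e<14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (iii), apply Lemma~\ref{lem:realize} to $\psi=z_1\cdots z_k/k$, and use \eqref{eq:hide} with $m=k$ and $d=k-1$.

Now let $1/k\le\eps\le1/3$. The same argument with $\psi=z_1$, $m=1$ and $d=0$ gives $N(\eps)+1\ge2q/3$. Hence $N(\eps)\ge1$ and $N(\eps)\ge q/3$, and \eqref{eq:hide} implies $N(\eps)\ge1/(3\beta)$.

Put $c_1=10^{-6}$ and $d=\lfloor c_1D(\eps)\rfloor$. If $d=0$, then (i) and (ii) follow from $N(\eps)\ge q/3$, using $q\ge\sqrt n$ for (ii). So assume $d\ge1$. Note that $d<k$, because $D(\eps)\le k$.

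Any $m\in(d,k]$ with $d^2/m\le12c_1/\eps$ gives $\Delta>\eps$ in Proposition~\ref{prop:flat}. This follows from the second expression for $\Delta$ when $\eps<1/200$, and from the first when $\eps\ge1/200$.

For (i), take $m=\min\{k,(d+1)\lceil q/12\rceil\}$. Then
\[
d^2/m\le\max\{d^2/k,\ 12d/q\}\le12c_1/\eps .
\]
If $q\le12$, then $m=d+1$ and $\beta=q^{-(d+1)}$. If $q>12$, then $m\le(d+1)q/6$ and $\beta\le(e/6)^{d+1}$. In both cases $\beta\le2^{-(d+1)}\le2^{-c_1D(\eps)}$.

For (ii), we have $D(\eps)=\sqrt{k/\eps}$. Take $m=k$, so that $d^2/m\le c_1^2/\eps$. Since $d+1\ge c_1\sqrt k$ and $k\le q$, inequality \eqref{eq:beta} gives $\beta\le(e/(c_1\sqrt q))^{d+1}$. If $q\ge(e/c_1)^4$, this is at most $q^{-(d+1)/4}\le n^{-(d+1)/8}$. Otherwise $n\le q^2$ is bounded by an absolute constant, and (ii) follows from (i) after decreasing $c$.
\end{proof}

\section{Analysis of the Upper Bound}\label{app:upper}

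\subsection{Preliminaries}

Fix an action $S$. Then
\[
\E M_\nu(S^\theta)=\E\prod_{l=1}^k\big(\theta(1-X_{s_l})+(1-\theta)(1-X_{s'_l})\big),
\]
where the expectation on the right is over $X\sim\nu$ and the partners. This is a polynomial in $\theta$, which we extend to complex $\theta$. Each factor is $0$, $1$, $\theta$ or $1-\theta$. So the polynomial has modulus at most $1$ on the disc $\Omega=\{\theta:|\theta-\frac12|\le\frac12\}$.

Uniform samples determine this polynomial on a small part of $\Omega$. The next lemma carries that information to the point $1-u$.

\begin{lem}\label{lem:circles}
Let $p,r\in(0,\frac12]$, $u\in(0,\frac14]$ and $\kappa\ge0$. Let $\phi$ be a polynomial with $|\phi|\le2$ on $\Omega$ and $|\phi(\theta)|\le2e^{-\kappa}$ for $|\theta-p|\le4pr$. Then
\[
|\phi(1-u)|\le2\exp\Big(-\frac{2\kappa pu}{\log(1/r)}\Big).
\]
\end{lem}

\begin{proof}
The M\"obius map $\theta(w)=\frac{p(1+w)}{1-(1-2p)w}$ has real coefficients and sends $-1,0,1$ to $0,p,1$. It therefore maps the closed unit disc onto $\Omega$. For $|w|\le r$,
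\[
|\theta(w)-p|=\frac{2p(1-p)|w|}{|1-(1-2p)w|}\le4pr .
\]
The preimage $w_0$ of $1-u$ lies in $(0,1)$ and satisfies
\[
1-w_0=\frac{2pu}{(1-u)(1-p)+up}\ge2pu .
\]
If $w_0\ge r$, Hadamard's three circles theorem gives $|\phi(1-u)|\le2\exp\big(-\kappa\log(1/w_0)/\log(1/r)\big)$, and $\log(1/w_0)\ge2pu$. If $w_0<r$, then $|\phi(1-u)|\le2e^{-\kappa}$, which suffices because $2pu\le\log(1/r)$.
\end{proof}

Let $\pi_j$ be the probability that a uniform action shares exactly $j$ arms with $S$. Let $b_j$ be the mass function of $\mathrm{Binomial}(k,1/q)$.

\begin{lem}\label{lem:overlap}
In both games, $\pi_j\ge b_j^3/(n+1)$ for $0\le j\le k$.
\end{lem}

\begin{proof}
For slates, $\pi_j=b_j$. For subsets, let $p=k/n$ and $s=j-kp$, and let $b'$ be the mass function of $\mathrm{Binomial}(n-k,p)$. Include each arm independently with probability $p$, and condition on getting $k$ arms. This shows that $\pi_j\ge b_j\,b'_{k-j}$.

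We use the standard bounds
\[
b'_i\ge\frac{1}{n+1}\exp\Big(-(n-k)\,\mathrm{KL}\big(\tfrac i{n-k},p\big)\Big),
\qquad
\mathrm{KL}(a,p)\le\frac{(a-p)^2}{p(1-p)} .
\]
Since $(k-j)-(n-k)p=-s$ and $(n-k)p(1-p)=k(1-p)^2\ge k/4$, they give $b'_{k-j}\ge e^{-4s^2/k}/(n+1)$. Hoeffding's inequality gives $b_j\le e^{-2s^2/k}$, so $b'_{k-j}\ge b_j^2/(n+1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stable}}

Put $\eta=n^{-C_0B}$, and note that $B\ge1$. Let $\phi(\theta)=\E M_\nu(S^\theta)-\E M_{\hat\nu}(S^\theta)$, so that $|\phi|\le2$ on $\Omega$. We must show that $|\phi(1-u)|\le2u$.

Given that $S^\theta$ keeps $j$ arms, it is uniform among the actions that share exactly $j$ arms with $S$. Let $a_j$ be the average of $M_\nu-M_{\hat\nu}$ over those actions. Then
\begin{equation}\label{eq:bern}
\phi(\theta)=\sum_{j=0}^k\binom kj\theta^j(1-\theta)^{k-j}a_j,
\qquad|a_j|\le1,\qquad b_j^3|a_j|\le(n+1)\eta .
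\end{equation}
The last inequality combines $\pi_j|a_j|\le\eta$ with Lemma~\ref{lem:overlap}.

\medskip\noindent\textbf{Case 1: $B=q\lambda$.}
Take $p=1/q$ and $r=1/(4k)$. If $|\theta-p|\le p/k$, then $|\theta|\le p(1+\frac1k)$ and $|1-\theta|\le(1-p)(1+\frac1k)$. By \eqref{eq:bern},
\[
|\phi(\theta)|\le e\sum_jb_j|a_j|\le e(k+1)\big((n+1)\eta\big)^{1/3}.
\]
For $C_0$ large enough, this is at most $2e^{-\kappa}$ with $\kappa=\frac12B\log(4k)$. Lemma~\ref{lem:circles} gives $|\phi(1-u)|\le2e^{-\lambda u}=2u$.

\medskip\noindent\textbf{Case 2: $B=\sqrt{k\lambda}\le q\lambda$.}
Here $k/q=B^2/(q\lambda)\le B$, so $b_j\ge q^{-j}(1-1/q)^k\ge n^{-j}e^{-2B}$. By \eqref{eq:bern}, for $C_0$ large enough,
\[
|a_j|\le(n+1)\,n^{75B}e^{6B}\eta\le e^{-7B}\qquad\text{for all } j\le25B .
\]
If $B\ge k/2$, this covers every $j$. Then $|\phi(1-u)|\le e^{-7B}\le u$, because $B\ge\sqrt\lambda\ge\log(1/u)$.

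Otherwise take $p=B/k$ and $r=1/2$. If $|\theta-p|\le2p$, then $k|\theta|\le3B$. For $j>25B$ we have $(3B)^j/j!\le(3eB/j)^j\le3^{-j}$. Hence
\[
|\phi(\theta)|\le e^{3B}\sum_j\frac{(3B)^j}{j!}|a_j|
\le e^{6B}e^{-7B}+e^{3B}\sum_{j>25B}3^{-j}\le2e^{-B}.
\]
Lemma~\ref{lem:circles} with $\kappa=B$ gives $|\phi(1-u)|\le2\exp(-2\lambda u/\log2)\le2u$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $u=\eps/36$, let $B$ be as in Proposition~\ref{prop:stable}, and let $\eta=n^{-C_0B}$. Run Algorithm~1 with $N=\lceil900n/\eta^4\rceil$. Since $\lambda=O(\Lambda)$, this is within the claimed number of queries.

The class $\{F_\nu\}$ is the convex hull of at most $2^n$ Boolean functions. By Massart's lemma, its Rademacher complexity is at most $\sqrt{2n\log(2)/N}$. The squared loss is $2$-Lipschitz on $[0,1]$, and $\E[Y_t\mid S_t]=F_\nu(S_t)$. Symmetrization and contraction \cite[Chapter 26]{SSBD} therefore bound the expected excess risk of least squares:
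\[
\E\|F_{\hat\nu}-F_\nu\|_2^2\le4\sqrt{2n\log(2)/N}\le\eta^2/6 .
\]
So $\|F_{\hat\nu}-F_\nu\|_1\le\eta$ with probability at least $5/6$. Condition on data for which this holds.

For any distribution $\mu$ and action $S$, we have $\E F_\mu(S^{1-u})\ge F_\mu(S)-u$, because an on arm of $S$ is kept with probability $1-u$. Let $S^*$ be optimal for $\nu$. Using Proposition~\ref{prop:stable} twice, and the optimality of $V$ for $\hat\nu$,
\begin{align*}
\E F_\nu(V^{1-u})&\ge\E F_{\hat\nu}(V^{1-u})-2u\ \ge\ F_{\hat\nu}(V)-3u\\
&\ge\E F_{\hat\nu}((S^*)^{1-u})-3u\ \ge\ \E F_\nu((S^*)^{1-u})-5u\ \ge\ F_\nu^*-6u .
\end{align*}
The loss $F^*_\nu-F_\nu(\widehat S)$ is nonnegative, so by Markov's inequality it exceeds $\eps=36u$ with conditional probability at most $1/6$. The total failure probability is at most $1/3$. \qed

\section{Proof of Theorem~\ref{thm:passive}: Lower Bound for Passive Sampling}\label{app:passive}

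The hypotheses give $q\ge k\ge500$ and $\eps\ge1/k$. Put $L=\Lambda/12$ and $d=\lfloor\sqrt{kL}/10\rfloor$. Then $100\le L\le k$ and $e^{-L/10}\le\eps$.

Let $H$ be a hidden action, in either game. Let $z_l$ indicate that $S$ contains the $l$-th arm of $H$, so that $j=|S\cap H|$. Put $v=1-j/k$.

\medskip\noindent\textbf{Step 1: Two instances.}
Take $A$ and $W$ from Lemma~\ref{lem:correct} with $m=k$. Split $W=W_+-W_-$ according to the signs of its coefficients. Each of $W_\pm$ is a nonnegative combination of negative terms, with total weight at most $\eps$. In both games, the following are miss probabilities.
\begin{itemize}
\item A negative term: turn on exactly the corresponding arms of $H$.
\item The function $v$: turn on one uniformly chosen arm of $H$.
\item The function $A$: turn on each arm outside $H$ independently with probability $h/(1+h)$.
\end{itemize}
Mixing these, and putting the unused mass on the all-ones vector, gives two distributions with miss probabilities
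\[
M_+=\tfrac13(v+W_+),\qquad M_-=\tfrac13(v+A+W_-).
\]
They agree whenever $j\le d$.

\medskip\noindent\textbf{Step 2: No action is $\eps$-optimal for both.}
We have $3M_+(H)\le\eps$. So an $\eps$-optimal action for the first instance has $v\le4\eps$, and hence $A\ge e^{-Lv}\ge\eps^{1/3}$.

Since $\eps\ge1/k$, some action has $18\eps\le v\le19\eps$. For that action $A\le2^{-Lv}\le\eps$, so $3M_-\le21\eps$. An $\eps$-optimal action for the second instance therefore has $A\le24\eps<\eps^{1/3}$.

\medskip\noindent\textbf{Step 3: Counting queries.}
Draw $H$ uniformly. In both games, a fixed action has $j>d$ with a probability $\beta$ that obeys \eqref{eq:beta} with $m=k$. Since $d+1\ge\sqrt{kL}/10\ge\sqrt k$ and $q\ge\max\{k,\sqrt n\}$,
\[
\beta\le(e/\sqrt q)^{d+1}\le q^{-(d+1)/4}\le n^{-(d+1)/8}\le n^{-\sqrt{k\Lambda}/280}.
\]
The queries of a passive algorithm are independent of $H$, so with probability at least $1-N\beta$ they all have $j\le d$. In that case the output has the same law under the two instances, and by Step~2 the two success probabilities sum to at most $1$. Hence $\frac43\le1+N\beta$, which gives $N\ge1/(3\beta)$. The matching upper bound is Theorem~\ref{thm:upper}. \qed

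\begin{thebibliography}{99}
\bibitem{SJR} M. Simchowitz, K. Jamieson and B. Recht. Best-of-K bandits. \emph{COLT}, 2016.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi. Combinatorial bandits. \emph{Journal of Computer and System Sciences}, 2012.
\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 1998.
\bibitem{Pasteris} S. Pasteris, A. Rumi, F. Vitale and N. Cesa-Bianchi. Sum-max submodular bandits. \emph{AISTATS}, 2024. arXiv:2311.05975.
\bibitem{SGK} M. Streeter, D. Golovin and A. Krause. Online learning of assignments. \emph{NIPS}, 2009.
\bibitem{HG} T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.
\bibitem{NW} G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Mathematics of Operations Research}, 1978.
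\bibitem{FT} U. Feige and M. Tennenholtz. Optimization with uniform size queries. \emph{Algorithmica}, 2017.
\bibitem{HS} T. Horel and Y. Singer. Maximization of approximately submodular functions. \emph{NIPS}, 2016.
\bibitem{BRS} E. Balkanski, A. Rubinstein and Y. Singer. The limitations of optimization from samples. \emph{STOC}, 2017. arXiv:1512.06238.
\bibitem{Spalek} R. \v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.
\bibitem{LN} N. Linial and N. Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 1990.
\bibitem{MS} A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. \emph{FOCS}, 2013.
\bibitem{PSW} Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. \emph{COLT}, 2017.
\bibitem{DOS} A. De, R. O'Donnell and R. Servedio. Sharp bounds for population recovery. \emph{Theory of Computing}, 2020.
\bibitem{FNW} M. Fisher, G. Nemhauser and L. Wolsey. An analysis of approximations for maximizing submodular set functions II. \emph{Mathematical Programming Study}, 1978.
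\bibitem{SSBD} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\end{thebibliography}

\end{document}
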